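# Cusps at the Data: The Optimal Discriminator of Higher-order Gradient-regularized GANs on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal discriminator of a generative adversarial network (GAN) regularized by the $L^p$ norm of the $m$th-order gradient over a convex body in $\mathbb R^n$. For $p=2$, Asokan and Seelamantula identified it with a polyharmonic radial basis function (RBF) expansion. That expansion omits the natural boundary conditions and, on finite samples, is not the minimizer. We characterize the true minimizer for all $m\ge1$, $n\ge2$ and $1<p<\infty$, without assuming densities: its local energy is bounded above and below by localized integral probability metrics. For $mp>n$, let $\beta=(mp-n)/(p-1)$. If $\beta<1$, the discriminator is $\beta$-Hölder and has a cusp comparable to $|x-c|^\beta$ at every sample $c$. If $\beta=1$, its slope diverges exactly logarithmically at every sample on the boundary. If $\beta>1$, it is Lipschitz. The Hölder and Lipschitz bounds depend on the domain only through its volume and diameter. In particular, the optimal Wasserstein discriminator on the convex hull of a sample is Lipschitz if and only if $(m-1)p>n-1$.

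## 1 Introduction

A GAN (Goodfellow et al., 2014) moves the generator law $p_g$ towards the data law $p_d$ along the gradient of a discriminator $D$. The regularity of the optimal discriminator therefore determines the signal that the generator receives.

**Gradient Penalties and GANs:** The Wasserstein GAN (WGAN) of Arjovsky et al. (2017) requires a Lipschitz discriminator, which Gulrajani et al. (2017) encourage through a gradient penalty. Mroueh et al. (2018) and Adler and Lunz (2018) use Sobolev and other Banach norms, each of which defines an integral probability metric (IPM).

**Polyharmonic Discriminators:** Asokan and Seelamantula (2023) penalize $\int_{\mathcal X}|\nabla^mD|^2$, where $\mathcal X$ is the convex hull of the supports. Their main result (their Theorem 3.1) gives the optimal discriminator as a multiple of $(p_d-p_g)*\psi_{2m-n}$ plus a polynomial of degree less than $m$. Here $\psi_{2m-n}(x)=|x|^{2m-n}$, with an additional factor $\ln|x|$ when $2m-n$ is even and nonnegative. They give a similar formula for the least-squares GAN (LSGAN) and recommend $m\approx\lceil n/2\rceil$.

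### 1.1 Our Motivation

The convolution formula solves the problem on all of $\mathbb R^n$, provided that the moments of order less than $m$ agree and the energy is finite (Duchon, 1977). On a bounded domain it accounts only for the interior equation. The boundary matters, because the vertices of the convex hull are themselves data points. The formula also depends on linearity, so it covers only $p=2$ among the Beppo-Levi spaces $\mathrm{BL}^{m,p}$. **To what extent is the true optimal discriminator a radial interpolant of the data, and when is it Lipschitz?**

### 1.2 The Proposed Approach

We replace the convolution identity by a two-sided estimate that holds for every $p$, at every point and scale, up to the boundary (Theorem 3.1). From it we obtain the sharp modulus of continuity (Theorem 3.2) and matching pointwise lower bounds at the data (Theorem 3.3). For comparison, the Sobolev embedding gives the Hölder exponent $m-n/p$ when this lies in $(0,1)$. The exponent $\beta$ is larger by the factor $p/(p-1)$.

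For $m\ge2$ there is no maximum principle, and for $p\ne2$ there is no kernel. We instead compare the discriminator with its images under homotheties of the domain, adapting the translation method of Savaré (1998). A blow-up argument then passes the critical exponent of that method and also yields the logarithmic singularity. Appendix B discusses the closest earlier work.

## 2 GANs with Higher-order $L^p$ Gradient Regularization

Throughout, $m\ge1$, $n\ge2$ and $1<p<\infty$. The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with diameter $R$ and inradius $2\rho R>0$. We write $\mathcal X_r(x)=\mathcal X\cap B_r(x)$, where balls are open, and $\mathcal P_{m-1}$ for the polynomials of degree less than $m$. The tensor $\nabla^mD$ carries the Frobenius norm.

For probability measures $p_d,p_g$ on $\mathcal X$ and $\lambda>0$, the regularized WGAN loss is
$$
\mathcal L_D=\mathbb E_{p_g}[D]-\mathbb E_{p_d}[D]+\lambda\int_{\mathcal X}|\nabla^mD|^p. \tag{1}
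$$
By homogeneity, it is bounded below on smooth functions exactly when $p_d-p_g$ defines a bounded functional on $W^{m,p}(\mathcal X)/\mathcal P_{m-1}$. This quotient is uniformly convex, so a minimizer $D^*$ then exists and is unique modulo $\mathcal P_{m-1}$. With $A(\xi)=|\xi|^{p-2}\xi$ and $\sigma=(p_d-p_g)/(p\lambda)$, it is characterized by
$$
\int_{\mathcal X}A(\nabla^mD^*):\nabla^m\varphi=\int\varphi\,d\sigma\qquad\text{for all }\varphi\in C^\infty(\mathbb R^n). \tag{2}
$$
The test functions need not vanish on $\partial\mathcal X$, so (2) includes the boundary conditions.

If $mp\le n$, points have zero capacity and (2) forces $\sigma$ to have no atoms. If $mp>n$, the Sobolev embedding shows that a minimizer exists exactly when the moments of order less than $m$ agree. For $mp>n$, Equation (2) also covers the following two problems.

- **WGAN with unequal moments.** Fix the polynomial component by requiring $D\perp\mathcal P_{m-1}$ in $L^2(\mathcal X)$. A minimizer then always exists. It solves (2) with $p\lambda\sigma=p_d-p_g-Q\,dx|_{\mathcal X}$, where $Q\in\mathcal P_{m-1}$ cancels the moments. This correction does not change the atoms.
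- **LSGAN.** With labels $a,b$ and data term $\frac12\mathbb E_{p_d}[(D-b)^2]+\frac12\mathbb E_{p_g}[(D-a)^2]$, every minimizer solves (2) with $p\lambda\sigma=(b-D^*)p_d+(a-D^*)p_g$.

From now on, $D^*\in W^{m,p}(\mathcal X)$ is any solution of (2), with $\sigma$ any finite signed measure on $\mathcal X$.

We first record the exact form of the convolution formula. Let $\Psi$ be the multiple of $\psi_{2m-n}$ with $(-\Delta)^m\Psi=\delta_0$, and put
$$
Tu=u-(-1)^m\Psi*\operatorname{div}^m(\mathbf 1_{\mathcal X}\nabla^mu).
$$

**Proposition 2.1.** *For $p=2$, the **optimal discriminator** is*
$$
D^*=\sum_{k\ge0}T^k(\Psi*\sigma)\quad\text{modulo }\mathcal P_{m-1},
$$
*and the series converges geometrically in the seminorm $\|\nabla^m\cdot\|_{L^2(\mathcal X)}$. The first term alone solves (2) if and only if $\nabla^m(\Psi*\sigma)=0$ outside $\mathcal X$. This never happens when $\sigma\neq0$ has finite support.*

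The proof is a classical Neumann-series argument, given in Appendix C.

## 3 The Optimal Discriminator on a Convex Domain

### 3.1 A Two-sided Characterization

Let
$$
N(x,r)=\sup\Big\{\int\varphi\,d\sigma:\ \varphi\in C_c^\infty(B_r(x)),\ \|\nabla^m\varphi\|_{L^p(\mathcal X)}\le1\Big\}.
$$
For the loss (1), this is a multiple of the IPM between $p_d$ and $p_g$ over critics confined to one ball. Define the **local energy** and the **local IPM** by
$$
E(x,r)=\frac{r^m\,\|\nabla^mD^*\|_{L^p(\mathcal X_r(x))}}{|\mathcal X_r(x)|^{1/p}},\qquad
I(x,r)=\frac{r^m\,N(x,r)^{1/(p-1)}}{|\mathcal X_r(x)|^{1/p}}.
$$
The relevant exponents are
$$
\beta=\frac{mp-n}{p-1},\qquad \gamma_*=m-\frac{n-1}p=\frac1p+\frac{p-1}{p}\,\beta .
$$
Thus $\gamma_*$ lies strictly between $1$ and $\beta$, unless all three coincide.

**Theorem 3.1.** *For every $\gamma<\gamma_*$, $x\in\mathcal X$ and $0<r\le2R$, the **optimal discriminator** satisfies*
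$$
I(x,r)\ \le\ E(x,r)\ \le\ C\sup_{r\le s\le2R}\Big(\frac rs\Big)^{\gamma}I(x,s), \tag{3}
$$
*where $C=C(m,n,p,\gamma)$ is independent of the domain and the data. Moreover, there is $\varepsilon=\varepsilon(m,n,p,\rho)\in(0,m-\gamma_*)$ such that (3) holds for all $\gamma\le\gamma_*+\varepsilon$, with $C$ depending also on $\rho$.*

The proof is given in Appendices D and E.1.

### 3.2 Sharp Regularity and the Profile at the Data

When $mp>n$ we use the continuous representative of $D^*$. The next theorem requires nothing of the data beyond finite mass.

**Theorem 3.2.** *Let $mp>n$ and $\Lambda=\big(R^{mp}|\sigma|(\mathcal X)/|\mathcal X|\big)^{1/(p-1)}$. There is $P\in\mathcal P_{m-1}$ such that $u=D^*-P$ has the following **modulus of continuity** on $\mathcal X$.*

*(a) If $\beta\ne1$, then*
$$
|u(x)-u(y)|\le C(m,n,p)\,\Lambda\,\big(|x-y|/R\big)^{\min\{\beta,1\}}.
$$

*(b) If $\beta=1$, then*
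$$
|u(x)-u(y)|\le C(m,n,p,\rho)\,|x-y|\int_{|x-y|}^{2R}|\sigma|(B_s(x))^{1/(p-1)}\,\frac{ds}s .
$$

For $\beta\le1$ these moduli are attained, on every domain and with a definite sign.

**Theorem 3.3.** *Let $mp>n$ and $\sigma(\{c\})=w\ne0$. The **profile of the discriminator at $c$** is as follows.*

*(a) If $\beta<1$, there is $C=C(m,n,p,\rho)$ such that, for all $x\in\mathcal X\setminus\{c\}$ sufficiently close to $c$,*
$$
\frac1C\ \le\ \frac{D^*(c)-D^*(x)}{\operatorname{sgn}(w)\,|w|^{1/(p-1)}\,|x-c|^\beta}\ \le\ C .
$$

*(b) If $\beta=1$ and $c\in\partial\mathcal X$, then for every interior point $z$ of $\mathcal X$,*
$$
\operatorname{sgn}(w)\big[D^*(c)-D^*(c+\tau(z-c))\big]\asymp\tau\ln(1/\tau)\qquad\text{as }\tau\downarrow0,
$$
*with positive constants independent of $\tau$.*

Theorem 3.1 also applies to data spread over $d$-dimensional sets, including orders for which $W^{m,p}$ contains unbounded functions.

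**Corollary 3.4.** *Suppose that $|\sigma|(B_r(x))\le Mr^d$ for all balls, where $d\ge0$ and $d>n-mp$. Then $D^*\in C^\alpha(\mathcal X)$ for every non-integer $\alpha$ with*
$$
0<\alpha\le\min\Big\{\frac{mp-n+d}{p-1},\ \gamma_*+\varepsilon\Big\}.
$$
*This range is nonempty whenever $mp\ge n-1$.*

These results are proved in Appendices E.2 and E.3.

## 4 Interpreting the Optimal Discriminator

Consider the WGAN loss on finitely many distinct real and fake samples, with the polynomial component fixed as in Section 2. Let $\mathcal X$ be their convex hull, assumed to have interior. Every sample is an atom of $\sigma$, and every vertex of $\mathcal X$ is a boundary atom. The results above classify all orders.

| Order | Optimal discriminator |
|---|---|
| $mp\le n$ | Does not exist |
| $n<mp<n+p-1$ | Cusp of exact order $\beta$ at every sample |
| $mp=n+p-1$ | Log-Lipschitz, with infinite slope at every vertex |
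| $mp>n+p-1$ | Lipschitz |

**Radial Behavior Without a Kernel:** In the second row, each real sample is a strict local maximum of $D^*$ and each fake sample is a strict local minimum. The function $|x-c|^\beta$ plays the role of the RBF, although solutions cannot be superposed.

**Choice of the Gradient Order:** For $p=2$, the least order giving a Lipschitz discriminator is $\lceil n/2\rceil+1$. At $m=\lceil n/2\rceil$, the sample loss is unbounded below for even $n$. For odd $n$, the RBF formula has kernel $|x|$ and predicts a bounded gradient, whereas the true gradient is unbounded. In that case Theorem 3.2 restores a Lipschitz bound if we take any $p>2$, or if the data satisfy $|\sigma|(B_r)\le Mr^d$ for some $d>0$.

## 5 Discussion and Conclusions

We characterized the optimal discriminator on the domain where the penalty is imposed, for all orders and all $1<p<\infty$, and found the exact threshold for Lipschitz continuity. For $p\neq2$ the characterization consists of two-sided bounds rather than a closed form. We do not determine the best $\varepsilon$ in Theorem 3.1, or whether the ratio in Theorem 3.3(a) converges at interior samples. The results concern exact minimizers and do not contradict the reported empirical performance of RBF discriminators.

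# Appendix

## A Mathematical Preliminaries

Positive constants $C,\kappa$ depend only on $m,n,p$, unless a subscript or the text indicates otherwise. Put $p'=p/(p-1)$, $q=\min\{p,2\}>1$ and $\|f\|_{p,L}=(|L|^{-1}\int_L|f|^p)^{1/p}$.

**Vector Inequalities:** Let $V(\xi)=|\xi|^{(p-2)/2}\xi$. The following equivalences are standard (Diening and Kreuzer, 2008):
$$
\begin{aligned}
|V(\zeta)-V(\xi)|^2&\asymp(|\xi|+|\zeta|)^{p-2}|\zeta-\xi|^2\asymp(A(\zeta)-A(\xi)):(\zeta-\xi)\\
&\asymp|\zeta|^p-|\xi|^p-pA(\xi):(\zeta-\xi).
\end{aligned} \tag{4}
$$
Also $|A(\zeta)-A(\xi)|\le C(|\xi|+|\zeta|)^{p-2}|\zeta-\xi|$. Consequently, for $|t|\le1$,
$$
|\xi+t\zeta|^p\le|\xi|^p+ptA(\xi):\zeta+C|t|^q(|\xi|+|\zeta|)^p, \tag{5}
$$
$$
|A(\zeta)-A(\xi)|^{p'}\le C\big(|V(\xi)|+|V(\zeta)|\big)\,|V(\zeta)-V(\xi)|. \tag{6}
$$

**Convex Sets:** For a closed convex set $K\ni0$ with interior, write $K_r=K\cap B_r$ and $\Sigma_h=\{x\in K:\operatorname{dist}(x,\partial K)<h\}$. Then
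$$
|K_s|\le(s/r)^n|K_r|\quad(r\le s),\qquad |\Sigma_h\cap B_s|\le Chs^{n-1}. \tag{7}
$$
The first bound follows from $(r/s)K_s\subset K_r$. The second follows from the coarea formula, since the level sets of the distance bound convex sets.

Call $K$ *$\rho$-thick up to $s_0$* if $K_s$ contains a ball of radius $\rho s$ for all $s\le s_0$. By homothety, $\mathcal X-x$ is $\rho$-thick up to $2R$ for every $x\in\mathcal X$.

**Poincaré Inequalities:** Let $L$ be convex with interior and diameter at most $2r$. Define $P_Lu\in\mathcal P_{m-1}$ by $\int_L\partial^\alpha(u-P_Lu)=0$ for $|\alpha|<m$. Then
$$
\begin{aligned}
r^k\|\nabla^k(u-P_Lu)\|_{p,L}&\le Cr^m\|\nabla^mu\|_{p,L}&&(0\le k\le m),\\
\sup_L|u-P_Lu|&\le Cr^m\|\nabla^mu\|_{p,L}&&(mp>n).
\end{aligned} \tag{8}
$$
If $L'\subset L$ is convex and $|L'|\ge5^{-n}|L|$, then
$$
\sup_L|Q|\le C\|Q\|_{p,L'}\qquad(Q\in\mathcal P_{m-1}). \tag{9}
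$$
The constants do not depend on $L$. Indeed, by John's theorem, $L$ is the image of a convex set between $B_1$ and $\overline B_n$ under an affine map whose linear part has norm at most $r$. The inequalities hold uniformly on such sets, and $P_L$ commutes with affine maps. This gives (9) and the estimates in (8) without derivatives on the left. For $k\ge1$, apply the case $k=0$, with order $m-k$, to the $k$th derivatives.

Applying (9) to the derivatives of $P_Lu$ shows that **if $u=0$ on $L'$, then (8) holds with $P_Lu$ replaced by $0$.**

## B Related Works

**First-order Penalties:** For $m=1$, (2) is the $p$-Laplace equation with measure data. Its interior theory includes the potential estimates of Kilpeläinen and Malý (1994) and the analysis of point singularities by Kichenassamy and Véron (1986) and Hynd and Lindgren (2016). Baroni (2026) obtains the sharp interior Hölder exponent $(p-n)/(p-1)$ for signed measures, even with measurable coefficients. These works use truncation or comparison principles, which are unavailable for $m\ge2$. We know of no counterpart of Theorems 3.1–3.3 for $m\ge2$ and $p\neq2$. The iteration in Appendix E.1 is the usual Campanato scheme, used for measure data by Duzaar and Mingione (2011).

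**Quadratic Penalties on Nonsmooth Domains:** The method of Savaré (1998), applied to higher-order linear systems by Agranovich (2007), gains any amount less than half a derivative on Lipschitz domains. For $p=2$ this corresponds to $\gamma<\gamma_*$. Our contribution in that range is the local two-sided form and its independence of shape. Finer linear results are known for cones (Kozlov et al., 2001), the biharmonic Neumann problem (Verchota, 2005; Shen, 2007), the half-space (Barton et al., 2017) and Dirichlet conditions (Mayboroda and Maz'ya, 2014). They do not cover the Neumann problem of arbitrary order on an arbitrary convex body.

## C Proof of Proposition 2.1

Let $\mathcal H=\mathrm{BL}^{m,2}(\mathbb R^n)/\mathcal P_{m-1}$, with inner product $\int_{\mathbb R^n}\nabla^mu:\nabla^m\varphi$. Let $u_0\in\mathcal H$ represent the functional $\varphi\mapsto\int_{\mathcal X}\nabla^mD^*:\nabla^m\varphi$.

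Then $(-\Delta)^mu_0=\sigma$, so the tempered distribution $u_0-\Psi*\sigma$ is a polynomial. Since $\sigma$ annihilates $\mathcal P_{m-1}$, Taylor's formula gives $\nabla^m(\Psi*\sigma)=O(|x|^{-n})$ at infinity. The polynomial therefore has degree less than $m$, and $u_0=\Psi*\sigma$ in $\mathcal H$. The same argument, applied to $\operatorname{div}^m(\mathbf 1_{\mathcal X}\nabla^mu)$, gives
$$
\langle Tu,\varphi\rangle=\int_{\mathbb R^n\setminus\mathcal X}\nabla^mu:\nabla^m\varphi .
$$

Thus $T$ is nonnegative and self-adjoint, and $\mathcal N=\ker(\mathrm{Id}-T)$ consists of the $u$ with $\nabla^mu=0$ on $\mathcal X$. Each $u\in\mathcal N^\perp$ is the least-norm extension of $u|_{\mathcal X}$. The Sobolev extension theorem gives $\|u\|^2\le C_{\mathcal X}\int_{\mathcal X}|\nabla^mu|^2$. Hence $T$ has norm at most $1-1/C_{\mathcal X}$ on the invariant subspace $\mathcal N^\perp$, which contains $u_0$. The sum $u=\sum_kT^ku_0$ solves $(\mathrm{Id}-T)u=u_0$, which says that $\nabla^mu=\nabla^mD^*$ on $\mathcal X$.

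Finally, $u_0$ solves (2) exactly when $Tu_0=0$, that is, when $\nabla^mu_0=0$ outside $\mathcal X$. If $\sigma$ has finite support, $\nabla^mu_0\in L^2$ is analytic on the connected complement of that support. It would then vanish almost everywhere, forcing $\sigma=0$. ∎

## D Energy Decay up to the Boundary

Let $K\ni0$ be closed and convex with interior. For $u\in W^{m,p}(K_s)$, let $F$ be $\nabla^mu$ **extended by zero** to $B_s$, and let $U=V(F)$. We say that $u$ *has source $\sigma$ in $B_s$* if
$$
\int A(F):\nabla^m\varphi=\int\varphi\,d\sigma\qquad\text{for all }\varphi\in C_c^\infty(B_s).
$$
In this appendix, either $\sigma=0$, or $mp>n$ and $\sigma$ is a finite measure on $K_s$. By density, the identity then holds for every $\varphi\in W^{m,p}(K_s)$ vanishing near $\partial B_s$. Subtracting an element of $\mathcal P_{m-1}$ from $u$ changes neither $F$ nor $\sigma$.

### D.1 Variations by Homotheties

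Let $u$ have source $\sigma$ in $B_1$. Put $g=\sum_{k=1}^m|\nabla^ku|$ and $G=\int_{K_1}g^p$. Fix $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Consider either family of maps
$$
\Phi_t(x)=x+t\eta(x)(z-x)\quad(z\in K,\ |z|\le\tfrac12),\qquad \Phi_t(x)=x+t\eta(x)e\quad(|e|=1).
$$
They are diffeomorphisms of $B_1$ for $|t|\le t_0=t_0(n)<1/4$.

Let $F_t$ be $\nabla^m(u\circ\Phi_t)$ on $\Phi_t^{-1}(K_1)$ and zero elsewhere. By the chain rule, $F_t\circ\Phi_t^{-1}=F+tH+O(t^2g)$, where $|H|\le Cg$ and $H$ is independent of $t$. Changing variables and using (5) gives
$$
\int_{B_1}|F_t|^p\le\int_{B_1}|F|^p+t\Gamma+C|t|^qG,
$$
where $\Gamma$ is independent of $t$ and $|\Gamma|\le CG$.

If $\Phi_t(K_1)\subset K_1$, then $u\circ\Phi_t-u$ is a test function. Integrating the last equivalence in (4) over all of $B_1$ yields
$$
\kappa\int_{B_1}|V(F_t)-U|^2\le t\Gamma+C|t|^qG+p\int(u-u\circ\Phi_t)\,d\sigma. \tag{10}
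$$

For the first family, convexity gives $\Phi_t(K_1)\subset K_1$ when $t>0$. Moreover, $V(F_t)=(1-t)^{mp/2}\,U\circ\Phi_t$ on $B_{1/2}$. Set
$$
J(t,z)=\int_{B_{1/2}}|U((1-t)x+tz)-U(x)|^2\,dx.
$$
After decreasing $\kappa$, we obtain
$$
\kappa J(t,z)\le CtG+p\int(u-u\circ\Phi_t)\,d\sigma\qquad(0<t\le t_0). \tag{11}
$$

The quantity $J$ also controls a boundary strip. Suppose that $B_s(z)\subset K$. Every $y\in\Sigma_{ts}\cap B_{1/4}$ equals $(1-t)x+tz$ for some $x\in B_{1/2}$. Here $x\notin K$, since otherwise $B_{ts}(y)\subset K$. Thus $U(x)=0$, and
$$
\int_{\Sigma_{ts}\cap B_{1/4}}|F|^p\le J(t,z). \tag{12}
$$

**Lemma D.1.** *If $u$ has source $0$ in $B_1$, then $\|F\|_{p,K_r}\le Cr^{-(n-1)/p}\|F\|_{p,K_1}$ for $0<r\le1$.*

*Proof.* Normalize $\|F\|_{p,K_1}=1$ and subtract $P_{K_1}u$, so that $G\le C|K_1|$. Let $L=K_{1/2}$ and define
$$
S_tf(x)=\frac1{|L|}\int_Lf((1-t)x+tz)\,dz\qquad(x\in L).
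$$
This averages $f$ over a subset of $L$ of volume $t^n|L|$. Hence $\|S_tf\|_\infty\le\min\{\|f\|_\infty,\ t^{-n/2}\|f\|_{2,L}\}$.

Averaging (11) over $z\in L$ gives $\|S_tU-U\|_{2,L}\le Ct^{1/2}$. For $t\le t_0/2$, it follows that
$$
\|S_tU\|_\infty\le\|S_t(U-S_{2t}U)\|_\infty+\|S_tS_{2t}U\|_\infty\le Ct^{(1-n)/2}+\|S_{2t}U\|_\infty .
$$
Iterate until the parameter exceeds $t_0/2$, where the last term is at most $C$. Since $n\ge2$, this gives $\|S_tU\|_\infty\le Ct^{(1-n)/2}$. For $r\le t_0$, take $t=r$ and use (7):
$$
\|U\|_{2,K_r}\le(|L|/|K_r|)^{1/2}\|U-S_rU\|_{2,L}+\|S_rU\|_\infty\le Cr^{(1-n)/2}.
$$
For $r>t_0$, (7) alone suffices. ∎

### D.2 A Liouville Lemma and Blow-up

**Lemma D.2.** *Let $v\in W^{m,p}_{\rm loc}(\mathbb R^n)$ have source $w\delta_0$ in every ball $B_s$, and let $F=\nabla^mv$ satisfy $\int_{B_s}|F|^p\le Ms$ for all $s>0$. Suppose that either (i) $w=0$, or (ii) $mp>n$ and $F=0$ on a half-space whose boundary contains $0$. Then $w=0$ and $F=0$.*

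*Proof.* Apply (10) to $u=v(s\,\cdot)$, with $K=\mathbb R^n$ and the second family of maps. Both signs of $t$ are allowed, and adding the two inequalities cancels $t\Gamma$.

In case (i), subtract $P_{B_1}u$ and let $e$ be arbitrary. In case (ii), subtract the polynomial that agrees with $u$ on the half-space, and take $e$ parallel to its boundary. Then $u(0)=u(\pm te)=0$ by continuity. In both cases the source terms vanish, and Appendix A gives $G\le C\int_{B_1}|\nabla^mu|^p$.

Fix $\tau>0$, take $t=\tau/s$ and undo the scaling:
$$
\int_{B_{s/2}}|U(x+\tau e)-U(x)|^2\,dx\le C(\tau/s)^qMs\longrightarrow0\qquad(s\to\infty).
$$
So $F$ is invariant under translation along $e$. In case (i), $F$ is constant, and the growth bound forces $F=0$ because $n\ge2$. In case (ii), $w\delta_0=(-1)^m\operatorname{div}^mA(F)$ is invariant along $e$. Hence $w=0$, and case (i) applies. ∎

The next lemma shows that, when the boundary strip carries negligible energy, the zero extension becomes a gradient in the limit.

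**Lemma D.3.** *Let $K^j$ be $\rho$-thick up to $j$. Let $u_j$ have source $\sigma_j$ in $B_j$, with $\int_{B_s}|F_j|^p\le Ms$ for $s\le j$. Suppose that, for some $h_j\to0$,*
$$
\frac1{h_j}\int_{\Sigma^j_{h_j}\cap\{1/j<|x|<j\}}|F_j|^p\longrightarrow0. \tag{13}
$$
*Assume either (i) $\sigma_j=0$ and $w=0$, or (ii) $mp>n$, $0\in\partial K^j$, and $\sigma_j\to w\delta_0$ in total variation on bounded sets. Then $w=0$, and a subsequence of $F_j$ tends to $0$ in $L^p_{\rm loc}(\mathbb R^n)$.*

*Proof.* **Compactness.** Fix a ball $B_s$, rescale it to $B_1$, and subtract $P_{K^j_1}u_j$. The $W^{m,p}$ norms are then bounded. In case (ii), the $u_j$ are equicontinuous by the Sobolev embedding, which is uniform on $\rho$-thick convex sets. By (11), $\sup_j\|S_tU_j-U_j\|_{L^2(L_j)}\to0$ as $t\to0$, where $L_j=K^j_{1/2}$.

For fixed $t$, the function $S_tU_j$ averages $U_j\mathbf 1_{L_j}$ over translates of $tL_j$. These sets have bounded perimeter and volume bounded below. By Cauchy–Schwarz, the $S_tU_j$ are uniformly bounded and equicontinuous. The indicators $\mathbf 1_{L_j}$ are precompact in $L^2$ by Blaschke's selection theorem. Hence $(U_j)$ is totally bounded in $L^2(B_{1/2})$.

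Return to the original scale. Along a diagonal subsequence, $U_j$ converges in $L^2_{\rm loc}$, so $F_j\to F$ in $L^p_{\rm loc}(\mathbb R^n)$. The limit satisfies $\int_{B_s}|F|^p\le Ms$ and $(-1)^m\operatorname{div}^mA(F)=w\delta_0$. In case (ii), supporting half-spaces of $K^j$ at $0$ converge along a further subsequence, so $F$ vanishes on a half-space with $0$ on its boundary.

**The limit is a gradient.** Let $\zeta_j=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus K^j)/h_j\}$ and $\varphi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. The Lipschitz function $\zeta_j\varphi$ vanishes on $\partial K^j$. For indices $k,l$, a string $\alpha$ of $m-1$ indices, and large $j$, equality of mixed derivatives gives
$$
\int\big[(F_j)_{k\alpha}\,\partial_l(\zeta_j\varphi)-(F_j)_{l\alpha}\,\partial_k(\zeta_j\varphi)\big]=0 .
$$
By Hölder's inequality and (7), the terms containing $\nabla\zeta_j$ are at most
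$$
C_\varphi\Big(h_j^{-1}\int_{\Sigma^j_{h_j}\cap\operatorname{supp}\varphi}|F_j|^p\Big)^{1/p},
$$
which tends to $0$ by (13). Also $\zeta_jF_j\to F$ in $L^1_{\rm loc}$. Thus $\partial_lF_{k\alpha}=\partial_kF_{l\alpha}$ away from $0$.

Cutting off a test function inside $B_s$ produces an error of at most $C_\varphi s^{-1}\int_{B_s}|F|=O(s^{(n-1)/p'})$. This tends to $0$, so the identities hold on $\mathbb R^n$. Since $F$ is a symmetric tensor, $m$ applications of the Poincaré lemma give $F=\nabla^mv$ with $v\in W^{m,p}_{\rm loc}$. Lemma D.2 completes the proof. ∎

### D.3 Passing the Critical Exponent

**Lemma D.4.** *There is $\theta=\theta(m,n,p,\rho)\in(0,1)$ such that, if $K$ is $\rho$-thick up to $1$ and $u$ has source $0$ in $B_1$, then*
$$
\int_{B_\theta}|F|^p\le4^{-p}\,\theta\int_{B_1}|F|^p .
$$

*Proof.* Put $e(r)=r^{-1}\int_{B_r}|F|^p$. Lemma D.1, scaling and thickness give $e(r)\le Me(s)$ for $r\le s\le1$, where $M=C_\rho$.

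Suppose that the claim fails for each $\theta_j=j^{-2j-2}$. Choose counterexamples with $e_j(1)=1$ and $e_j(\theta_j)>4^{-p}$. Then $e_j\le M$ on $(0,1]$ and $e_j\ge4^{-p}/M$ on $[\theta_j,1]$.

Subtract $P_{K_1^j}u_j$. Apply (11) and (12) with a ball $B_{\rho/2}(z)\subset K^j_{1/2}$ and $t=2\theta_j/\rho$. For large $j$,
$$
\theta_j^{-1}\int_{\Sigma^j_{\theta_j}\cap B_{1/4}}|F_j|^p\le C_\rho .
$$
The $j$ annuli $\{r/j<|x|<jr\}$, with $r=j^{-2i}$ and $1\le i\le j$, are disjoint subsets of $B_{1/4}$. One of them, with $r=r_j$, contributes at most $C_\rho/j$ to the left side.

Rescale to $\widetilde F_j(x)=r_j^{(n-1)/p}F_j(r_jx)$ on $K^j/r_j$. Then $\int_{B_s}|\widetilde F_j|^p=s\,e_j(r_js)$, and (13) holds with $h_j=\theta_j/r_j\le j^{-2}$. Lemma D.3(i) gives $e_j(r_j)\to0$ along a subsequence. This contradicts $e_j(r_j)\ge4^{-p}/M$. ∎

## E Proofs of the Main Results

We write $D=D^*$.

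### E.1 Proof of Theorem 3.1

Equation (2) and Hölder's inequality give $I\le E$. At $r=2R$, the test functions are dense in $W^{m,p}(\mathcal X)$, so $I(x,2R)=E(x,2R)$. Fix $x$ and omit it from the notation.

For $r\le2R$, let $W_0$ be the closure of the restrictions of $C_c^\infty(B_r(x))$ in $W^{m,p}(\mathcal X_r)$. The space $W_0+\mathcal P_{m-1}$ is closed, so (8) shows that $\nabla^mW_0$ is closed in $L^p$. Hence some $v\in D+W_0$ minimizes $\int_{\mathcal X_r}|\nabla^mv|^p$. It has source $0$ in $B_r(x)$, and its local energy satisfies $E_v(r)\le E(r)$.

We can choose $\theta\in(0,1)$, independent of $x$, $r$ and $v$, so that
$$
E_v(\theta r)\le\tfrac12\theta^\gamma E_v(r). \tag{14}
$$
For $\gamma<\gamma_*$, this follows from Lemma D.1, which gives $E_v(\theta r)\le C\theta^{\gamma_*}E_v(r)$. Here $\theta$ is independent of $\rho$. For the second assertion, take $\theta$ from Lemma D.4, which with (7) gives $E_v(\theta r)\le\frac14\theta^{\gamma_*}E_v(r)$. Choose $\varepsilon\in(0,m-\gamma_*)$ with $\theta^\varepsilon\ge\frac12$. Then (14) holds for all $\gamma\le\gamma_*+\varepsilon$.

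Since $D-v\in W_0$, (4) and the equation for $v$ give
$$
\kappa\int_{\mathcal X_r}|V(\nabla^mD)-V(\nabla^mv)|^2\le\int_{\mathcal X_r}A(\nabla^mD):\nabla^m(D-v)\le2N(r)\|\nabla^mD\|_{L^p(\mathcal X_r)}.
$$
The right side equals $2|\mathcal X_r|r^{-mp}I(r)^{p-1}E(r)$. The triangle inequality in $L^2(\mathcal X_{\theta r})$, together with (7) and (14), yields
$$
E(\theta r)^{p/2}\le\big(\tfrac12\theta^\gamma E(r)\big)^{p/2}+C_\theta\big(I(r)^{p-1}E(r)\big)^{1/2}.
$$
For a sufficiently small $\tau=\tau(m,n,p,\theta,\gamma)$, the condition $I(r)\le\tau E(r)$ therefore implies $E(\theta r)\le\theta^\gamma E(r)$. Otherwise, (7) gives $E(\theta r)\le C_\theta E(r)\le C_\theta\tau^{-1}I(r)$. In either case,
$$
E(\theta r)\le\max\{\theta^\gamma E(r),\ C_{\theta,\gamma}I(r)\}.
$$
Iterating from $E(2R)=I(2R)$ proves (3) at the radii $2R\theta^k$. The intermediate radii follow from (7). ∎

### E.2 Proofs of Theorem 3.2 and Corollary 3.4

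**Bounding the local IPM.** For $mp>n$ we claim that
$$
I(x,r)^{p-1}\le C\,r^{mp}\,\frac{|\sigma|(B_{4r}(x))}{|\mathcal X_r(x)|}. \tag{15}
$$
Let $\varphi$ be admissible for $N(x,r)$. If $r\le R/4$, choose $y\in\mathcal X$ with $|y-x|=2r$. Then $\varphi$ vanishes on $L'=\mathcal X_r(y)\subset L=\mathcal X_{3r}(x)$. Since $L\subset\mathcal X_{5r}(y)$, we have $|L'|\ge5^{-n}|L|$. Appendix A gives $\sup_{\mathcal X}|\varphi|\le Cr^m|\mathcal X_r(x)|^{-1/p}$.

If $r>R/4$, the same bound holds for $\varphi-P_{\mathcal X}\varphi$ by (8). In this case $\mathcal X\subset B_{4r}(x)$, and $\sigma$ annihilates $P_{\mathcal X}\varphi$. Both cases give (15).

**From energy to oscillation.** Let $r_j=2^{1-j}R$ and $P_j=P_{\mathcal X_{r_j}(x)}D$. Take $P=P_0=P_{\mathcal X}D$, which is independent of $x$. By (7)–(9),
$$
\sup_{\mathcal X_{r_j}(x)}|D-P_j|\le CE(x,r_j),\qquad\sup_{\mathcal X_{r_{j+1}}(x)}|\nabla(P_{j+1}-P_j)|\le C\frac{E(x,r_j)}{r_j}.
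$$
If $r_{i+1}\le|x-y|<r_i$, writing $u=(D-P_i)+\sum_{j<i}(P_{j+1}-P_j)$ gives
$$
|u(x)-u(y)|\le Cr_i\sum_{j=0}^i\frac{E(x,r_j)}{r_j}. \tag{16}
$$

**Part (a).** By (15) and (7), $I(x,s)\le C\Lambda(s/R)^\beta$. If $\beta<1$, take $\gamma=\beta<\gamma_*$. If $\beta>1$, take $\gamma=(1+\gamma_*)/2$, so that $1<\gamma<\gamma_*<\beta$. In both cases the shape-independent form of (3) gives $E(x,r)\le C\Lambda(r/R)^\gamma$. Summing the geometric series in (16) proves (a).

**Part (b).** Now $\beta=\gamma_*=1$. Let $b_l=|\sigma|(B_{4r_l}(x))^{1/(p-1)}$. By (15), thickness, and (3) with $\gamma=1+\varepsilon$,
$$
\frac{E(x,r_j)}{r_j}\le C_\rho\sum_{l\le j}2^{-\varepsilon(j-l)}b_l . \tag{17}
$$
The sum in (16) is thus at most
$$
C_\rho\sum_{l\le i}b_l\le C_\rho\int_{|x-y|}^{16R}|\sigma|(B_s(x))^{1/(p-1)}\frac{ds}s .
$$
Since $|\sigma|(B_s(x))$ is constant for $s>R$, replacing $16R$ by $2R$ costs a factor of at most $4$. ∎

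**Proof of Corollary 3.4.** We use the following trace inequality (Adams and Hedberg, 1996, §7.2). If a positive measure $\nu$ on $B_1$ satisfies $\nu(B_s(y))\le s^d$ for all balls, with $d\ge0$ and $d>n-mp$, then $\int|\varphi|\,d\nu\le C_d\|\varphi\|_{W^{m,p}(\mathbb R^n)}$.

For $r\le R/4$, use it in the proof of (15) in place of the supremum bound, after rescaling and extending $\varphi$ from the thick convex set $L$. This gives $I(x,r)^{p-1}\le C_{\rho,d}Mr^{mp-n+d}$. For $r>R/4$, $I\le E$ is bounded. Hence (3) with $\gamma=\alpha$ and (8) give
$$
\inf_{Q\in\mathcal P_{m-1}}\|D-Q\|_{p,\mathcal X_r(x)}=O(r^\alpha)
$$
uniformly in $x$. For non-integer $\alpha\in(0,m)$, this condition characterizes $C^\alpha(\mathcal X)$ (Campanato, 1964). ∎

### E.3 Proof of Theorem 3.3

By translation and homogeneity, assume $c=0$ and $w=1$. Let $F$ be the zero extension of $\nabla^mD$, and let $\omega$ be the modulus of continuity of $D$. For $0<b\le R$, put $\epsilon_b=|\sigma|(B_b\setminus\{0\})$, which tends to $0$ with $b$.

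Rescale (11) to $B_b$, so that $J$ is now an integral over $B_{b/2}$. The deformation sends $0$ to $tz$ and moves every point by at most $2tb$. Hence, for $z\in\mathcal X$ with $|z|\le b/2$ and $0<t\le t_0$,
$$
D(0)-D(tz)\ge\kappa J(t,z)-C_{b,D}\,t-\epsilon_b\,\omega(2tb). \tag{18}
$$
The constant $\kappa$ is independent of $b$, because $J$ and the source term scale by the same factor $b^{mp-n}$.

**Part (a), upper bound.** Apply (3) and (15) with $\gamma=(\beta+\gamma_*)/2>\beta$. Since $|\sigma|(B_s)\to1$ as $s\to0$, for all small $r$ we have
$$
E(0,r)\le C_\rho r^\beta,\qquad\text{and hence}\qquad\int_{B_r}|F|^p\le C_\rho r^\beta. \tag{19}
$$
The finitely many remaining terms of (16), and the polynomial $P$, contribute $O(|x|)$. Thus $|D(0)-D(x)|\le C_\rho|x|^\beta$ for small $x$.

**Part (a), lower bound.** Let $z\neq0$, $\ell=t|z|$ and $\Phi(x)=(1-t)x+tz$. Choose $\varphi\in C_c^\infty(B_\ell)$ with $\varphi(0)=1$, $|\varphi|\le1$ and $|\nabla^m\varphi|\le C\ell^{-m}$. The function $\varphi\circ\Phi^{-1}$ is supported in $B_{2\ell}$ and vanishes at $0$. For small $\ell$, (2) therefore gives
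$$
\int\big(A(F)-A(F\circ\Phi)\big):\nabla^m\varphi=\int\varphi\,d\sigma-(1-t)^{m-n}\int\varphi\circ\Phi^{-1}\,d\sigma\ge\tfrac12 .
$$
Note that $(m-n/p)p'=\beta$. By Hölder's inequality, (6) and Cauchy–Schwarz,
$$
\kappa\ell^\beta\le\int_{B_\ell}|A(F)-A(F\circ\Phi)|^{p'}\le C\Big(\int_{B_{2\ell}}|F|^p\Big)^{1/2}J(t,z)^{1/2}.
$$
With (19), this yields $J(t,z)\ge\kappa_\rho\ell^\beta$.

It remains to reach every direction of approach. Fix $\delta\in(0,\frac12)$. The sets $Z_b=(2/b)\mathcal X\cap\overline B_1$ increase as $b\downarrow0$. Their union is totally bounded and contains $x/|x|$ for every $x\in\mathcal X\setminus\{0\}$. Choose $b$ so small that $\epsilon_b\le\delta$ and each such unit vector lies within $\delta$ of $Z_b$.

For small $x\in\mathcal X\setminus\{0\}$, put $t=2|x|/b$. There is $z\in\mathcal X$ with $|z|\le b/2$ and $|tz-x|\le\delta|x|$, so $\ell\ge|x|/2$. By Theorem 3.2, $\omega(s)\le C_Ds^\beta$. Then (18) gives
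$$
D(0)-D(x)\ge\big[\kappa_\rho-C_D(4^\beta\delta+\delta^\beta)\big]|x|^\beta-C_{b,D}|x|.
$$
Choose $\delta$ so that the bracket is at least $\kappa_\rho/2$. Since $\beta<1$, the last term is negligible as $x\to0$. This proves (a).

**Part (b).** Theorem 3.2(b) gives $\omega(s)\le C_Ds\ln(1/s)$ for small $s$, which is the upper bound. By (17), $E(0,r)=O(r)$. Equivalently, $\int_{B_r}|F|^p\le Mr$ for some $M$ and all $r\le2R$.

We claim that there is an integer $j\ge2$ such that
$$
\int_{\Sigma_h\cap\{r/j<|x|<jr\}}|F|^p\ge\frac hj\qquad\text{whenever }0<r\le j^{-2}R,\ \ 0<h\le r/j . \tag{20}
$$
Otherwise, choose a violating pair $(r_j,h_j)$ for each $j$, and set $u_j(x)=D(r_jx)/r_j$ on $\mathcal X/r_j$. Since $m-1=(n-1)/p$, we have $F_j(x)=r_j^{(n-1)/p}F(r_jx)$, and the source of $u_j$ is the image of $\sigma$ under $x\mapsto x/r_j$. These sources tend to $\delta_0$ in total variation on bounded sets. The growth bound is preserved, and (13) holds with strip width $h_j/r_j\le1/j$. Since $0\in\partial\mathcal X$, Lemma D.3(ii) gives $w=0$, a contradiction.

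Fix such a $j$. Sum (20) over the disjoint annuli with $r=j^{-2i}R$, $i\ge1$, and $jh\le r\le b/(4j)$. For small $h$,
$$
\int_{\Sigma_h\cap B_{b/4}}|F|^p\ge\kappa_1h\big(\ln(1/h)-C_{b,D}\big), \tag{21}
$$
where $\kappa_1=1/(2j\ln j)$ does not depend on $b$.

Let $z_0$ be the given interior point, with $B_s(z_0)\subset\mathcal X$. Put $z=bz_0/(2R)$ and $t=2R\tau/b$. Then $tz=\tau z_0$ and $B_{sb/(2R)}(z)\subset\mathcal X$. By (12), rescaled to $B_b$, $J(t,z)$ is at least the left side of (21) with $h=s\tau$. For small $\tau$, (18) becomes
$$
D(0)-D(\tau z_0)\ge(\kappa\kappa_1s-C_D\,\epsilon_b)\,\tau\ln(1/\tau)-C_{b,D,s}\,\tau .
$$
Choose $b$ so small that $C_D\epsilon_b\le\kappa\kappa_1s/2$, and then let $\tau\downarrow0$. ∎
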